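# SHARP LIMITS OF A FIXED BASIS FOR A MOVING FISHER DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fisher-informed neural operators supervise derivatives in one fixed $m$-dimensional subspace, although the leading Fisher directions of a nonlinear inverse problem move with the input. We ask how much of these directions the best fixed subspace can capture. Consider Lipschitz families of unit directions, indexed by $t\in\mathbb R^p$, in an infinite-dimensional Hilbert space. Let $m>p$, and let $w:\mathbb R^p\to(0,1]$ have a Lipschitz logarithm. We prove that every such family admits an $m$-dimensional subspace capturing squared length at least a positive multiple of $w(t)$ if and only if
$$\int_{\mathbb R^p}w^{1-p/m}<\infty .$$
For isolated directions, the known criterion has exponent one for every $m\ge2$. For Fisher subspaces of higher rank we bound the exponent on both sides, and show that some finite $m$ suffices exactly when $\int w^s<\infty$ for some $s<1$. For $n$ unit directions in $\mathbb R^d$, with $2\le m<d\le n$, the optimal worst-case capture is $(m/d)(d/n)^{2/m}$ up to universal constants.

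## 1 INTRODUCTION

A surrogate used for parameter inversion needs accurate derivatives, and derivative labels are expensive. One economy is to generate them only along a fixed set of parameter directions. Fisher-informed neural operators (FINO; Anonymous, 2027) take these directions from the Fisher matrix averaged over inputs. Their recovery analysis uses the local Fisher subspace and is conditional on its alignment with the fixed basis.

A different fixed basis might align better. We study the limit of such improvements, allowing the basis to be chosen with full knowledge of the forward map. For a sequence of single directions, an answer follows from the complex plank theorem (Ball, 2001) and its converse (Kadets, 2004). Two basis vectors can always capture fractions proportional to $w_1,w_2,\dots$ when $\sum_jw_j<\infty$. If the sum diverges, no finite number can guarantee this.

An inversion path, however, passes through a continuum of inputs. One might expect a Lipschitz path to behave like its samples at unit spacing. We show that this fails for every finite basis size, and we find the exact loss for a single moving direction.

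**Contributions.**

- We prove the criterion $\int w^{1-p/m}<\infty$ for a Lipschitz $p$-parameter family of directions, including the borderline case. The obstruction applies to every fixed basis and is realized by a smooth forward map.
- For rank $r$, we bound the exponent on both sides. The bounds agree when $r=1$, and for paths when $m=r+1$. For every rank, they determine which profiles some finite basis can achieve.
- We determine the optimal worst-case capture of $n$ directions in $\mathbb R^d$ up to universal constants, for $2\le m<d\le n$.

## 2 PRELIMINARIES

### 2.1 Fisher information and capture

Let the parameter space $\mathcal H$ be a real Hilbert space. Let $F$ be a noise-whitened observation map with Jacobian $J$, so that $H=J^\top J$ is the Fisher information. Write $P$ for the projector onto $r$ leading eigenvectors of $H$, with $\lambda_r(H)>0$. For a subspace $W$ of dimension $m\ge r$, define its *capture*
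$$\operatorname{cap}(W,P):=\min\{|P_Wu|^2:\ u\in\operatorname{range}P,\ |u|=1\}.$$
When $m=r$, this equals $1-\delta_V^2$, where $\delta_V$ is the alignment error in Section 4.3 of Anonymous (2027).

Capture also controls variance. If $V$ is an orthonormal basis of $W$, then $H\succeq\lambda_r(H)P$ gives
$$\lambda_r(V^\top HV)\ \ge\ \lambda_r(H)\operatorname{cap}(W,P),$$
with equality when $H=\lambda_r(H)P$. By Proposition 1 of Anonymous (2027), applied to $JV$, the reciprocal of the left side is the least worst-case variance of linearized inversion on an $r$-dimensional subspace of $W$. Staying inside the supervised subspace therefore inflates that variance by at most $1/\operatorname{cap}(W,P)$, and by exactly this factor in the equality case.

### 2.2 Moving subspaces and attainable profiles

Fix an integer $p\ge1$. A family $P(t)$ of rank-$r$ orthogonal projectors is *$L$-Lipschitz* if $\|P(t)-P(t')\|_{\rm op}\le L|t-t'|$. The case $p=1$ describes a path of inputs.

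A *profile* is a function $w:\mathbb R^p\to(0,1]$ whose logarithm is $b$-Lipschitz for some $b$. We call $w$ *attainable with $m$ directions* if every Lipschitz rank-$r$ family in $\ell^2$ admits an $m$-dimensional subspace $W$ with
$$\inf_{t\in\mathbb R^p}\frac{\operatorname{cap}(W,P(t))}{w(t)}>0.$$

## 3 CONSTRUCTING A FIXED BASIS

Our bases are row spaces. If $W$ contains the rows of a nonzero operator $A:\mathcal H\to\mathbb R^m$, then $Au=AP_Wu$, so
$$|P_Wu|\ge|Au|/\|A\|_{\rm op}. \tag{1}$$

We draw $m-r-1$ rows from a Gaussian distribution and allow them to fail at some inputs. The remaining $r+1$ rows repair all failures at once, at a cost that is additive over the failures.

**Lemma 1** (Repair rows). *Let $U_1,\dots,U_n\in\mathbb R^{d\times r}$ have orthonormal columns, and let $\delta_1,\dots,\delta_n>0$. There is $B\in\mathbb R^{(r+1)\times d}$ with*
$$\sigma_r(BU_j)\ge\delta_j\quad\text{for all }j,\qquad \|B\|_F^2\le e\,r(r+1)\sum_j\delta_j^2 .$$

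For $r=1$, this is Ball's theorem for real vectors with a weaker constant. Appendix A proves the lemma. Since the cost is additive, the Gaussian rows need only have a small expected total cost of failure.

## 4 THEORY: THE LIMITS OF AMORTIZATION

Section 4.1 treats finitely many inputs. Section 4.2 gives the guarantee and the obstruction for moving subspaces. Section 4.3 collects the exact criteria and explains the exponent.

### 4.1 Finitely many directions

Define
$$\Gamma(n,d,m):=\min_{u_1,\dots,u_n\in S^{d-1}}\ \max_{\dim W=m}\ \min_j|P_Wu_j|^2 .$$

**Theorem 1** (Optimal capture of finitely many directions). *There are universal constants $c,C>0$ such that, whenever $2\le m<d\le n$,*
$$c\,\frac md\Big(\frac dn\Big)^{2/m}\ \le\ \Gamma(n,d,m)\ \le\ C\,\frac md\Big(\frac dn\Big)^{2/m}.$$

For $m=4$ and $n=d^2$, the true order is $d^{-3/2}$. Random projection with a union bound gives only $d^{-2}$, as does the complex plank theorem. Appendix B proves the theorem.

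### 4.2 Moving Fisher subspaces

For $m\ge r$, put $q:=m-r+1$ and $\kappa:=\max\{2,\,m-2r+2\}$. Define
$$s_-(m):=\max\Big\{1-\frac p\kappa,\ \frac{q-p}{q+2}\Big\},\qquad s_+(m):=\max\Big\{0,\ 1-\frac pq\Big\}.$$

**Theorem 2** (Capture of a moving subspace). *Let $w$ be a profile.*

**(i) Guarantee.** *Let $r+p\le m\le\dim\mathcal H$ and $s=s_-(m)$. Let $\Omega\subseteq\mathbb R^p$ be a union of closed unit cubes with integer vertices, and assume $\int_\Omega w^s<\infty$. Every $L$-Lipschitz rank-$r$ family on $\Omega$ admits an $m$-dimensional subspace $W$ with*
$$\operatorname{cap}(W,P(t))\ \ge\ c\,w(t)\Big(\int_\Omega w^s\Big)^{-1/s}\qquad(t\in\Omega). \tag{2}$$
*The constant $c>0$ depends only on $p,r,m,L,b$.*

**(ii) Obstruction.** *There is a smooth, Lipschitz rank-$r$ family in $\ell^2$ with the following property. For every $m\ge r$ with $\int_{\mathbb R^p}w^{s_+(m)}=\infty$, and every $m$-dimensional subspace $W$,*
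$$\liminf_{|t|\to\infty}\frac{\operatorname{cap}(W,P(t))}{w(t)}=0. \tag{3}$$
*The projectors $P(t)$ are the Fisher matrices of a smooth map with $r$ observations along a $p$-dimensional plane of inputs.*

**(iii) Finite windows.** *On $[-N,N]^p$, the family in (ii) lies in a finite-dimensional space. For the same values of $m$,*
$$\sup_{\dim W=m}\ \inf_{t\in[-N,N]^p}\frac{\operatorname{cap}(W,P(t))}{w(t)}\longrightarrow0\qquad(N\to\infty).$$

Part (iii) shows that the obstruction also rules out dimension-free guarantees for finite discretizations. Appendix C proves (i), and Appendix D proves (ii) and (iii).

### 4.3 Exact criteria and the origin of the exponent

**Corollary 1** (Attainable profiles).

1. *If $r=1$ and $m>p$, a profile $w$ is attainable if and only if $\int w^{1-p/m}<\infty$.*
2. *If $p=1$ and $m=r+1$, it is attainable if and only if $\int\sqrt w<\infty$.*
3. *For any $p$ and $r$, it is attainable with some finite $m$ if and only if $\int w^s<\infty$ for some $s<1$.*
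4. *Some profile is attainable with $m$ directions if and only if $m\ge r+p$.*

*Proof.* In the first two cases $s_-=s_+$. For the third, $s_+(m)<1$ for every $m$, while $s_-(m)\to1$ and $w\le1$. For the fourth, $s_+(m)=0$ when $m<r+p$. Otherwise Theorem 2(i) applies to $w(t)=e^{-|t|}$. ∎

**Folding sets the exponent.** We describe the obstruction informally for $r=1$. On one unit cube of inputs, the projected direction must stay at distance $\eta\approx\sqrt w$ from zero. A Lipschitz map on that cube can visit about $\eta^{-p}$ points at resolution $\eta$. These points can fill an $m$-dimensional ball of radius $\rho$, where $(\rho/\eta)^m\approx\eta^{-p}$.

To keep this ball away from zero, the subspace must capture squared length of order $\rho^2\approx w^{1-p/m}$ from its centre. We use orthonormal centres in different cubes, so their total capture is at most $m$.

## 5 EXAMPLES

**Power laws.** For $r=1$ and $m>p$, the profile $(1+|t|)^{-\beta}$ is attainable exactly when $\beta>pm/(m-p)$. Along a Lipschitz path, variance inflation can always be kept to $O((1+|t|)^\beta)$ if $\beta>m/(m-1)$. Some path defeats every basis at $\beta=m/(m-1)$.

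**Sampled inputs do not certify a path.** Let $p=1$ and
$$w(t)=\frac1{(e+|t|)\log^2(e+|t|)}.$$
Since $\sum_{j\in\mathbb Z}w(j)<\infty$, Lemma 1 and the compactness argument of Appendix C give $r+1$ directions that capture a fixed multiple of $w$ at all integer times. However, $\int w^s=\infty$ for every $s<1$. For the family of Theorem 2(ii), no finite-dimensional subspace does so along the whole path.

**A finite horizon.** Let $m=r+1$, and consider 1-Lipschitz paths on $[0,T]$ for an integer $T\ge1$. The optimal worst-case uniform capture has order $T^{-2}$, with constants depending on $r$. The guarantee is (2) with $w\equiv1$. For the converse, keep $r-1$ directions fixed. Let the last direction traverse a curve in an orthogonal copy of $S^2$ that passes within $C/T$ of every point. The rank-two projector in (7) below annihilates some point of that sphere, so capture falls to at most $C^2/T^2$.

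## 6 RELATED WORK

Averaged sensitivity matrices are a standard source of reduced parameter spaces (Zahm et al., 2020; Cui & Zahm, 2021). They control averages and can miss an individual input entirely. If the Fisher matrix equals $e_je_j^\top$ with distinct probabilities for $j=1,\dots,m+1$, the leading $m$ eigenvectors of its average have zero capture at one input.

The closest mathematical results are those of Ball (2001) and Kadets (2004). Ball proved that, for unit vectors $u_j$ in a complex Hilbert space and $\sum_jt_j^2=1$, some unit $z$ has $|\langle z,u_j\rangle|\ge t_j$ for all $j$. Kadets used this to show that a sequence with prescribed norms $a_j$ can cluster weakly at zero exactly when $\sum_ja_j^{-2}=\infty$. Corollary 1 gives continuous counterparts of that criterion.

Random operators combined with union bounds are used for fractal embeddings (Hunt & Kaloshin, 1999), manifold embeddings (Baraniuk & Wakin, 2009), and rank reduction (So et al., 2008). Table 1 compares these tools with our results.

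Table 1: **Bounds for one direction per input.** The first three rows show what each earlier method yields when applied to the present problem.

| Method | Capture of $n$ directions in $\mathbb R^d$ | Exponent in $\int w^s<\infty$ |
|---|---|---|
| Gaussian rows and a union bound | $\gtrsim(m/d)\,n^{-2/m}$ | $(m-p)/(m+2)$ suffices |
| Complex plank theorem | $\gtrsim m/n$ | $1/2$ suffices for $p=1$ |
| Orthonormal directions | $\le m/d$ | $1$ is necessary |
| Theorems 1 and 2 | $\asymp(m/d)(d/n)^{2/m}$ | $(m-p)/m$ is exact |

Several ingredients are borrowed. Lemma 1 adapts the product-maximization argument of Ortega-Moreno (2022), in the Gaussian-weighted form of Glazyrin et al. (2024). Repairing a random construction is the alteration method (Alon & Spencer, 2016). The final summability step of the obstruction follows Kadets. Lemma 2 is a single-scale version of the problem of Hölder surjections between cubes (Shchepin, 2010), and uses classical digit interleaving.

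## 7 DISCUSSION AND CONCLUSION

For one moving Fisher direction, a fixed basis of size $m$ has an exact worst-case limit, described by the exponent $1-p/m$. Gaussian rows with two repair rows reach this limit, and no way of selecting a fixed basis exceeds it.

**Limitations.** For $r\ge2$ and $m\ge r+p$, our exponents differ unless $p=1$ and $m=r+1$; we have not closed this gap. The criterion concerns profiles on all of $\mathbb R^p$ and does not generally determine the best uniform capture on a bounded window. The obstructing family is smooth, but its higher derivatives are not uniformly bounded, so a particular PDE may behave better. The gain over the union bound in Theorem 1 is $d^{2/m}$, which is bounded once $m\gtrsim\log d$. Finally, Lemma 1 is an existence statement, and we do not analyze surrogate training error.

## REFERENCES

Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

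Anonymous. Fisher-informed neural operators for PDE-constrained inversion. arXiv:2612.41307, 2027.

Keith Ball. The complex plank problem. *Bulletin of the London Mathematical Society*, 33(4):433–442, 2001.

Richard G. Baraniuk and Michael B. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9(1):51–77, 2009.

Tiangang Cui and Olivier Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems*, 37(4):045009, 2021.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pp. 317–366, 2001.

Alexey Glazyrin, Roman Karasev, and Alexandr Polyanskii. Extensions of polynomial plank covering theorems. *Bulletin of the London Mathematical Society*, 2024. arXiv:2211.10886.

Brian R. Hunt and Vadim Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12(5):1263–1275, 1999.

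Vladimir Kadets. Weak cluster points of a sequence and coverings by cylinders. *Matematicheskaya Fizika, Analiz, Geometriya*, 11(2):161–168, 2004. arXiv:math/0312131.

Oscar Ortega-Moreno. The complex plank problem, revisited. *Discrete & Computational Geometry*, 2022. arXiv:2111.03961.

Evgeny V. Shchepin. On Hölder maps of cubes. *Mathematical Notes*, 87:757–767, 2010.

Anthony Man-Cho So, Yinyu Ye, and Jiawei Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4):910–920, 2008.

Olivier Zahm, Paul G. Constantine, Clémentine Prieur, and Youssef M. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing*, 42(1):A534–A558, 2020.

## A PROOF OF LEMMA 1

On $\mathbb R^{(r+1)\times d}$, consider
$$\Phi(A):=\sum_j\delta_j^2\log\det(U_j^\top A^\top AU_j)-\|A\|_F^2 .$$
This function is upper semicontinuous, is finite for generic $A$, and tends to $-\infty$ at infinity. Let $A$ be a maximizer. Every $AU_j$ has rank $r$. Differentiating $\Phi(\lambda A)$ at $\lambda=1$ gives
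$$\|A\|_F^2=r\sum_j\delta_j^2 .$$

Fix $i$. Let $\sigma=\sigma_r(AU_i)$, let $v$ be a corresponding unit right singular vector, and put $u=U_iv$. Perturb $A$ to $A'=A+\tau gu^\top$, where $g$ is standard Gaussian in $\mathbb R^{r+1}$ and $\tau^2=\delta_i^2/(r+1)$. Then
$$\mathbb E\|A'\|_F^2=\|A\|_F^2+\delta_i^2.$$

For each $j$, put $\beta_j=|U_j^\top u|$. If $\beta_j=0$, the $j$th determinant is unchanged. Otherwise, choose an orthonormal basis of $\mathbb R^r$ beginning with $U_j^\top u/\beta_j$. In this basis only the first column $a_j$ of $AU_j$ changes, and it becomes $a_j+\tau\beta_jg$.

Let $\Pi_j$ project onto the plane orthogonal to the other $r-1$ columns. The $j$th determinant is a fixed positive multiple of $|\Pi_j(a_j+\tau\beta_jg)|^2$. Since $\Pi_jg$ is rotation invariant in that plane, Jensen's formula gives
$$\mathbb E\log|\Pi_j(a_j+\tau\beta_jg)|^2=\mathbb E\log\max\{|\Pi_ja_j|^2,\ \tau^2\beta_j^2|\Pi_jg|^2\}. \tag{4}$$
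Thus no logarithmic term of $\Phi$ decreases in expectation.

For $j=i$, we have $\beta_i=1$. Also $|\Pi_ia_i|=\sigma$, because $v$ is a singular vector. With $\gamma_{\rm E}$ denoting Euler's constant, $\mathbb E\log\chi_2^2=\log2-\gamma_{\rm E}>0$, so (4) is at least $\log\tau^2$. Maximality now yields
$$0\ge\mathbb E\Phi(A')-\Phi(A)\ge\delta_i^2\big(\log(\tau^2/\sigma^2)-1\big).$$
Hence $\sigma^2\ge\delta_i^2/(e(r+1))$. Take $B=\sqrt{e(r+1)}\,A$. ∎

## B PROOF OF THEOREM 1

Put $X=(n/d)^{2/m}\ge1$.

**Guarantee.** If $m=2$, Lemma 1 and (1) give $\Gamma\ge1/(2en)$, which is the claimed order.

Let $m\ge3$ and $k=m-2\ge m/3$. Let $Z$ be a standard Gaussian $k\times d$ matrix, and set $G=(e^3X/k)^{1/2}Z$. The bound $\mathbb E\|Z\|_{\rm op}^2\le Cd$ for $k\le d$ (Davidson & Szarek, 2001) gives $\mathbb E\|G\|_{\rm op}^2\le CdX/k$.

The Chernoff bound $\Pr(\chi_k^2\le kx)\le(ex)^{k/2}$ for $0<x\le1$ gives
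$$\mathbb E\,\#\{j:|Gu_j|<1\}\le ne^{-k}X^{-k/2}=e^{-k}dX\le dX/k .$$
Apply Lemma 1 with $r=1$ and $\delta_j=1$ to these failures, taking $B=0$ if there are none. Stack $G$ and $B$ into an $m\times d$ matrix $A$. Then $|Au_j|\ge1$ for all $j$, and
$$\|A\|_{\rm op}^2\le\|G\|_{\rm op}^2+2e\,\#\{j:|Gu_j|<1\}.$$
For some realization the right side is at most $CdX/m$. Now apply (1).

**Obstruction.** Put $h=\lfloor\sqrt X/150\rfloor$. If $h=0$, the standard basis gives $\Gamma\le m/d\le150^2m/(dX)$.

Suppose $h\ge1$. Set $D=m+1$, and choose $M=\lfloor d/D\rfloor\ge d/(2D)$ disjoint coordinate blocks of size $D$. In each block, take the normalizations of all vectors in
$$\mathcal Z=\{z\in\mathbb Z^D:\ hD\le\|z\|_1\le(h+2)D\}.$$
Counting norms, signs and compositions gives
$$|\mathcal Z|\le(2D+1)\,2^D\binom{(h+2)D+m}{m}\le3^m\,3^m(6eh)^m\le(150h)^m .$$
There are at most $d(150h)^m\le n$ vectors in total. Repeat some if necessary.

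Let $\dim W=m$. Since $\operatorname{tr}P_W=m$, some block has $\sum_i|P_We_i|^2\le m/M$. That block has dimension $m+1$, so it contains a vector $x$ with $P_Wx=0$ and $\|x\|_1=(h+1)D$.

Round the coordinates of $x$ to adjacent integers, independently and without bias. The resulting vector $z$ lies in $\mathcal Z$ and satisfies $|z|^2\ge h^2D$. Each rounding error has variance at most $1/4$, so
$$\mathbb E|P_Wz|^2=\mathbb E|P_W(z-x)|^2\le\frac m{4M}.$$
Some outcome therefore has
$$\frac{|P_Wz|^2}{|z|^2}\le\frac m{4Mh^2D}\le\frac m{2h^2d}.$$
Since $h\ge\sqrt X/300$, the claim follows. ∎

## C PROOF OF THEOREM 2(i)

Here $s>0$, and constants $C$ depend only on $p,r,m,L,b$. We may assume $L\ge1$.

**Discretization.** Divide each unit cube of $\Omega$ into a fixed number of congruent cubes $Q$ of diameter at most $1/(2L)$. Let $P_Q$ be the projector at the centre of $Q$, and put $w_Q=\max_Qw$. Then
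$$S:=\sum_Qw_Q^s\le C\int_\Omega w^s .$$
For a small constant $\varepsilon\in(0,1]$, define $\theta_Q>0$ by
$$\theta_Q^2=(\varepsilon/S)^{1/s}w_Q .$$
Thus $\sum_Q\theta_Q^{2s}=\varepsilon$ and $\theta_Q\le1$. Choose a $\theta_Q/(4L)$-net $\mathcal N_Q\subset Q$ with $|\mathcal N_Q|\le C\theta_Q^{-p}$.

First consider finitely many cubes $Q$. Work in the finite-dimensional span of the subspaces at their centres and net points. Extend operators by zero on its orthogonal complement.

**Gaussian rows.** Set $\Sigma=\sum_Q\theta_Q^{2s}P_Q$, and let $G$ have $k$ independent $N(0,\Sigma)$ rows. Then $\mathbb E\|G\|_F^2\le kr\varepsilon$.

For $t\in Q$, let $U_t$ be an orthonormal basis of $\operatorname{range}P(t)$. Since $\|P(t)-P_Q\|_{\rm op}\le1/2$,
$$U_t^\top\Sigma U_t\succeq\tfrac14\theta_Q^{2s}I .$$
The matrix $GU_t$ is distributed as $Z(U_t^\top\Sigma U_t)^{1/2}$, where $Z$ is standard Gaussian of size $k\times r$.

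Suppose $k\ge r$. Every unit vector in $\mathbb R^r$ has a coordinate of size at least $r^{-1/2}$. Hence $\sigma_r(Z)$ is at least $r^{-1/2}$ times the least distance from a column of $Z$ to the span of the others. Each such distance has law $\chi_{k-r+1}$, so $\Pr(\sigma_r(Z)<x)\le Cx^{k-r+1}$. It follows that
$$\Pr\big(\sigma_r(GU_t)<\theta_Q\big)\le C\,\theta_Q^{(1-s)\max\{0,\,k-r+1\}}. \tag{5}$$
For $0\le k<r$, we set $\sigma_r=0$, and (5) is trivial. Call a pair $(Q,t)$ with $t\in\mathcal N_Q$ a *failure* if the event in (5) occurs.

**The case $s=1-p/\kappa$.** Take $k=m-r-1$, so that $\max\{0,k-r+1\}=\kappa-2$. Then
$$\mathbb E\sum_{\text{failures}}\theta_Q^2\le C\sum_Q\theta_Q^{2-p+(1-s)(\kappa-2)}=C\sum_Q\theta_Q^{2s}\le C\varepsilon .$$
Apply Lemma 1 to the failures, with thresholds $\theta_Q$, and stack its $r+1$ rows under $G$ to form $A$. Some realization has $\|A\|_F^2\le C\varepsilon$.

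**The case $s=(q-p)/(q+2)$.** Take $k=m$ and $A=G$. Since $(1-s)q-p=2s$, the expected number of failures is at most $C\varepsilon$. For some realization, this number plus $\|A\|_F^2$ is at most $C\varepsilon$.

Choose $\varepsilon$ so that $C\varepsilon<1$. In either case we obtain a contraction $A:\mathcal H\to\mathbb R^m$ with $\sigma_r(AU_t)\ge\theta_Q$ for every $t\in\mathcal N_Q$.

**From the net to the cube.** Let $t\in Q$, and let $u\in\operatorname{range}P(t)$ be a unit vector. For a nearest net point $t'$, the vector $u'=P(t')u$ satisfies $|u-u'|\le\theta_Q/4$ and $|u'|\ge3/4$. Therefore
$$|Au|\ge\tfrac34\theta_Q-\tfrac14\theta_Q=\tfrac12\theta_Q. \tag{6}$$

**Compactness.** Every sequence of contractions $\mathcal H\to\mathbb R^m$ has a subsequence whose rows converge weakly. This subsequence converges pointwise to a contraction. Exhaust $\Omega$ by finite collections of cubes, keeping the same $\theta_Q$. The limiting contraction satisfies (6) on all of $\Omega$. By (1), any $m$-dimensional $W$ containing its rows has capture at least $\theta_Q^2/4$ on $Q$. This proves (2). ∎

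## D PROOF OF THEOREM 2(ii) AND (iii)

### D.1 Folding a cube into a ball

**Lemma 2** (Folding). *Let $p,q\ge1$ and $s=\max\{0,1-p/q\}$. There is $c_0=c_0(p,q)>0$ with the following property. For every $\eta\in(0,1]$, there is a smooth map $\gamma:[0,1]^p\to\mathbb R^q$ with $|\gamma|\le1$ and $\|D\gamma\|_{\rm op}\le1$ such that every $y$ with $|y|\le c_0\eta^s$ lies within $\eta$ of $\gamma([1/3,2/3]^p)$.*

*Proof.* If $p>q$, use the map for $p=q$ and ignore the remaining coordinates. Assume therefore that $p\le q$, and put $n=\lceil\eta^{-1/q}\rceil$. For digits $z=(z_0,\dots,z_{pq-1})\in\{0,\dots,n-1\}^{pq}$, define
$$\tau(z)_i=(2n)^{-q}\sum_{\ell\equiv i\ (\mathrm{mod}\ p)}z_\ell(2n)^{\lfloor\ell/p\rfloor},\qquad \xi(z)_j=n^{-q}\sum_{\ell\equiv j\ (\mathrm{mod}\ q)}z_\ell\,n^{\lfloor\ell/q\rfloor}.$$
Then $\tau(z)\in[0,1]^p$, and $\xi(z)$ runs through the grid $n^{-q}\{0,\dots,n^p-1\}^q$.

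Call $\lfloor\ell/p\rfloor$ the level of digit $\ell$. Given $z\ne z'$, let $a$ be the highest level at which they differ, and let $\Delta\ge1$ be the largest digit difference at that level. Each coordinate of $\tau$ contains one digit of each level, and
$$(n-1)\sum_{a'<a}(2n)^{a'}\le\tfrac12(2n)^a.$$
Hence
$$|\tau(z)-\tau(z')|\ge(\Delta-\tfrac12)(2n)^{a-q}\ge2^{-q-1}\Delta n^{a-q}.$$
Since $\lfloor\ell/q\rfloor\le\lfloor\ell/p\rfloor$, each digit of level $a$ changes $\xi$ by at most $\Delta n^{a-q}$. Each lower digit changes it by at most $n^{a-q}$. Thus
$$|\xi(z)-\xi(z')|\le pq\,\Delta n^{a-q}.$$

The assignment
$$\tfrac13(\tau(z)+\mathbf 1)\longmapsto\xi(z)-\tfrac12n^{p-q}\mathbf 1$$
is therefore well defined and Lipschitz, with a constant depending only on $p,q$. Extend each coordinate to $\mathbb R^p$ with the same Lipschitz constant, and mollify at scale $\eta$.

For some $C_1=C_1(p,q)\ge1$, the resulting map and its derivative are bounded by $C_1$ on $[0,1]^p$. Since $n^{-q}\le\eta$, the image of $[1/3,2/3]^p$ comes within $C_1\eta$ of every point of the centred cube of side $n^{p-q}\ge2^{-q}\eta^s$. Dividing the map by $C_1$ proves the lemma. ∎

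### D.2 Construction of the family

Identify $\ell^2$ with $\mathbb R^p\oplus\mathcal H_0$. In $\mathcal H_0$, choose orthonormal vectors $f_1,\dots,f_{r-1},e_0,e_1,e_2,\dots$.

A *task* is a triple $(m,I,k)$ such that:

- $m\ge r$ and $\int w^{s_+(m)}=\infty$;
- $I$ is a set of $q=m-r+1$ positive integers;
- $k$ is a positive integer.

There are countably many tasks, and $m=r$ always qualifies. List them so that each appears infinitely often.

Enumerate the cubes $\nu+[0,1]^p$, $\nu\in\mathbb Z^p$. To each entry of the task list, assign the next finite block of cubes with $\sum_\nu w(\nu)^{s_+(m)}\ge1$. Such a block exists: since $\log w$ is Lipschitz, the series diverges with the integral. Every cube receives a task, and for each task
$$\sum_{\nu\text{ assigned to }(m,I,k)}w(\nu)^{s_+(m)}=\infty .$$

For a cube $\nu$ with task $(m,I,k)$, put $\eta_\nu=\sqrt{w(\nu)}/k$. Let $\gamma_\nu$ be the map of Lemma 2 for $\eta_\nu$, with values in $E_I:=\operatorname{span}\{e_i:i\in I\}$. Choose a positive index $i(\nu)\notin I$, using different indices for different cubes.

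Fix a smooth cutoff $0\le\chi\le1$, compactly supported in $(0,1)^p$ and equal to one on $[1/3,2/3]^p$. For $\tau\in[0,1]^p$, define
$$x(\nu+\tau)=(1-\chi(\tau))e_0+\chi(\tau)\big(e_{i(\nu)}+\gamma_\nu(\tau)\big).$$
The map $x$ equals $e_0$ near every cube boundary. It is smooth, its derivative is uniformly bounded, and
$$|x|^2\ge(1-\chi)^2+\chi^2\ge\tfrac12.$$
Thus $u=x/|x|$ is smooth and Lipschitz. Set
$$U(t)=[f_1,\dots,f_{r-1},u(t)],\qquad P(t)=U(t)U(t)^\top .$$

The smooth map $F(t,z)=U(t)^\top z$ has Jacobian $(0,U(t)^\top)$ at the input $(t,0)$. With unit Gaussian noise, its Fisher matrix there is $P(t)$.

### D.3 Every fixed subspace fails

**Part (ii).** Let $m$ qualify, let $\dim W=m$, and write $s=s_+(m)$ and $E=\operatorname{span}\{f_1,\dots,f_{r-1}\}$. If $P_W$ is not injective on $E$, capture vanishes identically.

Otherwise, let $\Pi$ project onto the orthogonal complement of $P_WE$ in $W$. It has rank $q$. For each $t$, some $f\in E$ satisfies $P_W(u(t)+f)=\Pi u(t)$. Since $|u(t)+f|\ge1$,
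$$\operatorname{cap}(W,P(t))\le|\Pi u(t)|^2 . \tag{7}$$

The vectors $\Pi e_j$, $j\ge1$, span a space of dimension at most $q$. Choose a $q$-element set $I$ such that $\Pi E_I$ is this whole space. A linear right inverse gives a constant $K<\infty$ and vectors $y_j\in E_I$ with
$$\Pi y_j=-\Pi e_j,\qquad |y_j|\le K|\Pi e_j|\qquad(j\ge1).$$
In particular,
$$\sum_j|y_j|^2\le K^2\operatorname{tr}\Pi<\infty.$$

Fix $k$, and consider the cubes assigned to $(m,I,k)$. Over these cubes, $\sum_\nu\eta_\nu^{2s}$ diverges. The series $\sum_\nu|y_{i(\nu)}|^2$ converges, because the indices are distinct. Infinitely many of the cubes therefore satisfy
$$|y_{i(\nu)}|\le c_0\eta_\nu^s .$$
For each such cube, Lemma 2 gives $\tau\in[1/3,2/3]^p$ with $|\gamma_\nu(\tau)-y_{i(\nu)}|\le\eta_\nu$. At $t=\nu+\tau$ we have $x(t)=e_{i(\nu)}+\gamma_\nu(\tau)$ and $|x(t)|\ge1$. By (7),
$$\operatorname{cap}(W,P(t))\le\big|\Pi\big(\gamma_\nu(\tau)-y_{i(\nu)}\big)\big|^2\le\frac{w(\nu)}{k^2}\le\frac{e^{b\sqrt p}}{k^2}\,w(t).$$
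These points are unbounded and $k$ is arbitrary. This proves (3).

**Part (iii).** A bounded window meets finitely many cubes, and each cube uses finitely many basis vectors. The family on the window therefore lies in a finite-dimensional space.

The quantity in (iii) is nonincreasing in $N$. Suppose that its limit exceeds some $c>0$. Orthonormal bases of suitable subspaces then give contractions $A_N:\ell^2\to\mathbb R^m$ with $|A_Nv|^2\ge cw(t)$ for every $t\in[-N,N]^p$ and every unit $v\in\operatorname{range}P(t)$.

By the compactness argument of Appendix C, a limiting contraction satisfies this inequality for all $t$. By (1), an $m$-dimensional subspace containing its rows has capture at least $cw(t)$ everywhere. This contradicts (3). ∎
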